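# MINIMAL SUPER-HEDGING WITH FIXED COSTS IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed transaction costs lead to non-convex solvency sets, so that limits of portfolios cannot be built from convex combinations. In this paper, we consider finitely many assets with càdlàg prices on a finite horizon. We suppose that there is no arbitrage of the first kind when each order costs one unit of cash. We prove that the set of claims super-hedged by solvent portfolios is closed in probability. This holds for the unit fee, and for every subadditive fee with a positive minimum charge and a semicontinuity property. No bid-ask spread, bound on the orders or semimartingale property is required. For bounded fees, the no-arbitrage condition is equivalent to the stability of this set under lower limits. We deduce that a solvent claim which can be super-hedged has minimal super-hedging positions at every date, and that they satisfy a backward recursion.

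*2020 Mathematics Subject Classification.* 91G20, 91G15, 60G07, 60D05.

*Key words and phrases.* Fixed transaction costs, Super-hedging, Arbitrage of the first kind, Essential minimum, Random sets.

## 1. INTRODUCTION

A market with transaction costs is described by its random solvency sets $G_t$, and by the random orders for which $x\gg_t y$ means $x-y\in G_t$. The first question in super-hedging is whether a limit of super-hedgeable claims can itself be super-hedged. Cheapest hedges are obtained from this closedness property, and so is duality when the model is convex. In continuous time, closedness was proved by Delbaen and Schachermayer [5] without friction, by Campi and Schachermayer [3] for proportional costs, and by Guasoni and Rásonyi [7] for superlinear costs. These proofs all take convex combinations of strategies. With a fixed cost this is impossible, since an average of $n$ strategies may pay the fees of all $n$.

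Non-convex models are much better understood in discrete time, see Lépinette and Tran [14], Šikić [16], and Pennanen, Perkkiö and Rásonyi [15]. In particular, Lépinette [13] replaces the dual elements by the essential minimum of the hedging positions with respect to $\gg_t$. He constructs it by backward induction, in the absence of arbitrage of the second kind. Arbitrage criteria for fixed costs are given in [9] and, with proportional costs on finite probability spaces, in [2, 17]. In continuous time, Bank and Dolinsky [1] show that buy-and-hold is the cheapest hedge of a convex payoff when the price is continuous with conditional full support. To our knowledge, no general closedness theorem is available for fixed costs in continuous time, even when the price is a martingale.

Our main contribution is such a theorem, for any adapted càdlàg price process $S$ satisfying one condition, (NA1). It says that, with a unit fee per order, no non-zero non-negative claim can be obtained in unlimited quantity from a bounded capital. This is the fixed-cost form of the absence of arbitrage of the first kind [12], and it does not force $S$ to be a semimartingale. We show that (NA1) is equivalent to a selection principle for sequences of strategies (Theorem 4.1). Closedness for solvent portfolios follows for all fees satisfying Conditions (F1) and (F2) of Section 5 (Theorem 5.4). These include flat fees, fees per traded asset, commissions with a floor and a cap, and fixed costs added to a spread containing $S$ in its relative interior. For bounded fees, (NA1) is also necessary for stability under lower limits (Theorem 5.5). We then obtain the continuous-time counterpart of the recursion of [13] (Theorem 6.2).

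A bounded fee does not control the size of the orders. Thus the tightness used by Chau and Rásonyi [4] for non-concave problems is missing, and expected utility need not have a maximiser (Remark 5.8). We therefore construct the limit forward in time, along random subsequences which are refined as information arrives. A diverging position is replaced by a *finite part*, chosen consistently with the earlier ones. Large positions held over vanishing time intervals act as lotteries, and (NA1) provides a subsequence along which they win nothing. Measurable subsequences and the elimination of limit directions come from the discrete-time argument of Kabanov and Stricker [10]. The decomposition of a deterministic sequence into dominant directions and a finite part is developed by Dudík, Schapire and Telgarsky [6]. As in [3], orders may be placed just before a predictable date.

Sections 2 and 3 contain the preliminary results on strategies and on random sequences. The selection principle is proved in Section 4. The last two sections apply it to super-hedging.

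## 2. STEP STRATEGIES AND ARBITRAGE

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_t=\mathcal F_T$ after the horizon $T<\infty$. We do not suppose $\mathcal F_0$ trivial. Let $S=(S_t)_{t\le T}$ be an adapted càdlàg process in $\mathbb R^d$. Time intervals are always intersected with $[0,T]$. We refer to [8, Chapter I] for stopping times and predictable sets.

A *step function* $h:[0,T]\to\mathbb R^d$ is constant on each element of a finite partition of $[0,T]$ into intervals, singletons being allowed. Its non-zero jumps $h_s-h_{s-}$ and $h_{s+}-h_s$ are its *orders*. We denote by $N_t(h)$ the number of left jumps at dates $s\le t$ and of right jumps at dates $s<t$. Equivalently, $N_t(h)$ is the largest $p$ for which there are $t_0<\dots<t_p\le t$ with $h_{t_{i-1}}\neq h_{t_i}$ for all $i$.

The gain $I_t(h)$ is defined path by path, by linearity from
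$$I_t(y1_{]a,b]})=y\cdot(S_{b\wedge t}-S_{a\wedge t}),\qquad I_t(y1_{\{b\}})=y\cdot\Delta S_b\,1_{b\le t},$$
where $\Delta S_0=0$.

A *strategy* is a predictable process $H$ whose paths are a.s. step functions. The dates of its orders are stopping times, and $I(H)$ is adapted and càdlàg. For a constant $w\ge0$, let $\mathcal A(w)$ be the set of all strategies such that, a.s.,
$$N_t(H)\le w+I_t(H),\qquad t\le T. \tag{2.1}$$
They are the strategies financed by the capital $w$ when each order costs one unit.

**Remark 2.1.** Let a path $h$ satisfy (2.1), and let $J\subset\,]0,T]$ be an interval. If the gain of $h$ accumulated before $J$ is at most $C\ge 0$, then $h1_J$ satisfies (2.1) with $w+C+2$ in place of $w$. Indeed, the restriction removes this gain and adds at most two orders.

**Definition 2.2.** Condition (NA1) holds if $\liminf_n I_T(H^n)<\infty$ a.s., for every $w\ge0$ and every sequence $(H^n)$ in $\mathcal A(w)$.

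Theorem 5.5 restates this condition in terms of prices. It holds if $S$ is a semimartingale with no unbounded profit with bounded risk [11], and in particular if $S$ is a local martingale under an equivalent probability.

**Lemma 2.3.** *Suppose that (NA1) holds. If a strategy $K$ satisfies $N_T(K)\le2$ and $I(K)\ge0$, then $I(K)=0$.*

*Proof.* For each $t$, the strategies $nK1_{[0,t]}$ belong to $\mathcal A(3)$, so $I_t(K)=0$ a.s. We conclude by right-continuity. $\square$

**Lemma 2.4.** *Suppose that (NA1) holds. Let either $J_m=\,]\tau,\tau+1/m]$ for a stopping time $\tau$, or $J_m=\,]\theta_m,\theta[$ for a predictable time $\theta\in\,]0,\infty]$ announced by $(\theta_m)$. Let $K^k\in\mathcal A(w)$ be such that, a.s. and for each $m$, $K^k$ vanishes outside $J_m$ for all large $k$. Then $\liminf_k I_T(K^k)\le0$ a.s.*

*Proof.* Suppose that $D=\{\liminf_kI_T(K^k)>2\delta\}$ has probability $2p>0$ for some $\delta>0$. As $S$ is càdlàg, $I_T(K^k1_{J_m})\to0$ a.s. when $m\to\infty$ and $k$ is fixed. Let $m_1=1$. Given $m_i$, we choose $k_i$ and then $m_{i+1}>m_i$ so that, on $D$ outside a set of probability at most $p2^{-i}$,
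$$K^{k_i}=K^{k_i}1_{J_{m_i}},\qquad I_T(K^{k_i})>2\delta,\qquad |I_T(K^{k_i}1_{J_{m_{i+1}}})|\le\delta .$$
These properties hold for all $i$ on an event $D'$ with $\mathbb P(D')\ge p$.

Write $J_{m_i}\setminus J_{m_{i+1}}=\,]\alpha_i,\beta_i]$ with stopping times $\alpha_i\le\beta_i\le T$. These intervals are disjoint. They occur in decreasing order of $i$ in the first case, and in increasing order in the second. By Remark 2.1,
$$\tilde K^i:=1_{\{I_{\alpha_i}(K^{k_i})\le\delta\}}K^{k_i}1_{]\alpha_i,\beta_i]}\in\mathcal A(w'),\qquad w':=w+\delta+2 .$$
On $D'$, the gain $I_{\alpha_i}(K^{k_i})$ equals $I_T(K^{k_i}1_{J_{m_{i+1}}})$ in the first case and $0$ in the second. Hence $I_T(\tilde K^i)\ge\delta$ on $D'$.

With $M=1+w'/\delta$, we have
$$I_t(M\tilde K^i)-N_t(M\tilde K^i)\ge(M-1)I_t(\tilde K^i)-w' .$$
The right-hand side is always at least $-Mw'$. It is non-negative for $t\ge\beta_i$ when $I_{\beta_i}(\tilde K^i)\ge\delta$.

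Let $H^l$ be the strategy which runs $M\tilde K^1,\dots,M\tilde K^l$ in chronological order, and stops for good after the first one with $I_{\beta_i}(\tilde K^i)<\delta$. Since $N_t$ is subadditive, $H^l\in\mathcal A(Mw')$. But $I_T(H^l)\ge l\delta$ on $D'$, which contradicts (NA1). $\square$

**Example 2.5.** Condition (NA1) does not imply that $S$ is a semimartingale. Let $0=t_0<t_1<t_2<\dots$ increase to $T$. Put $p_1=0$ and
$$b_m=4^{-p_m-1},\qquad a_m=2^{-m}b_m,\qquad p_{m+1}=p_m+2^mb_m^{-2}.$$
For $p_m<j\le p_{m+1}$, let $\Delta S_{t_j}=a_m\varepsilon_j$, where the $\varepsilon_j$ are independent signs with mean $(-1)^jb_m$. Let $S$ be the sum of these jumps, with its own augmented filtration. It is a square integrable martingale plus a deterministic càdlàg function of infinite variation, so it is not a semimartingale.

Let $H\in\mathcal A(w)$ and $X=w+I(H)-N(H)\ge0$. Both signs are possible at each step, so $|H_{t_j}\Delta S_{t_j}|\le X_{t_{j-1}}$ and $X_{t_j}\le2^jw$. Let $\nu$ be the first $j\ge p_m$ with $X_{t_j}>1/(2b_m)$. For $p_m<j\le\nu$, the conditional mean of $H_{t_j}\Delta S_{t_j}$ is at most $1/2$ in absolute value.

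Over a run of indices on which $H_{t_j}$ is constant, these means cancel in pairs $(2i-1,2i)$, so their sum is at most $1$. Every run after the first costs an order. Hence $\mathbb EX_{t_{\nu\wedge n}}\le2^{p_m}w+1$ for $n\ge p_m$, and
$$\mathbb P\big(X_T>1/(2b_m)\big)\le\mathbb P(\nu<\infty)\le2b_m(2^{p_m}w+1).$$
The bound tends to $0$ and does not depend on $H$. Apply it to $2H\in\mathcal A(2w)$, whose process $X$ dominates $I(H)$. The gains of $\mathcal A(w)$ are then bounded in probability, and (NA1) holds.

## 3. FINITE PARTS OF RANDOM SEQUENCES

**Definition 3.1.** A vector $y\in\mathbb R^m$ is a *finite part* of a sequence $(y^k)$, written $y^k\rightsquigarrow y$, if for each $a\in\mathbb R^m$ either $a\cdot y^k\to a\cdot y$ or $|a\cdot y^k|\to\infty$.

A sequence may have several finite parts, but a convergent sequence has only its limit. The relation is preserved by linear maps, by adding a convergent sequence, and by replacing $k$ with any $k_j\to\infty$. If $y^k\rightsquigarrow y\ne0$, then $y^k\ne0$ for all large $k$.

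Let $\rho_k\le T$ be stopping times. An *extraction* is a sequence of random integers $k_j\ge j$ such that $\{k_j=k\}\in\mathcal F_{\rho_k}$ for all $j,k$. Then $\rho_{k_j}$ is a stopping time, and $y^{k_j}$ is $\mathcal F_{\rho_{k_j}}$-measurable whenever each $y^k$ is $\mathcal F_{\rho_k}$-measurable. Extractions may therefore be composed. The words *after an extraction* mean that all sequences, including $(\rho_k)$, are relabelled in this way.

**Lemma 3.2.** *Let $u_k\ge0$ be $\mathcal F_{\rho_k}$-measurable with $\liminf_ku_k=0$ a.s. Then $u_k\to0$ a.s. after an extraction.*

*Proof.* Fix $j$ and choose $l_j\ge j$ such that $\mathbb P(\min_{j\le k\le l_j}u_k>1/j)\le2^{-j}$. For $j\le k\le l_j$, let $\rho_k^*=\rho_k$ on $\{u_k\le1/j\}$ and $\rho_k^*=\infty$ elsewhere. Then $\rho=(\min_k\rho_k^*)\wedge(\max_k\rho_k)$ is a stopping time.

Let $k_j$ be the least of these $k$ with $\rho_k^*=\rho$ or, if there is none, the least with $\rho_k=\rho$. It is $\mathcal F_\rho$-measurable and $\rho_{k_j}=\rho$, so $\{k_j=k\}\in\mathcal F_{\rho_k}$. By the Borel–Cantelli lemma, $u_{k_j}\le1/j$ for all large $j$. $\square$

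**Lemma 3.3.** *Let $\sigma$ be a stopping time with $\sigma\le\rho_k\to\sigma$ a.s., and let $y^k\in L^0(\mathbb R^m,\mathcal F_{\rho_k})$.*

*(i) After an extraction, there are $\eta_1,\dots,\eta_m,u\in L^0(\mathbb R^m,\mathcal F_\sigma)$ with the following properties a.s. Let $\Pi_0$ be the identity and $\Pi_i$ the orthogonal projection onto $\{\eta_1,\dots,\eta_i\}^\perp$. Then $\Pi_my^k\to u$ and, on $\{\eta_i\ne0\}$,*
$$|\Pi_{i-1}y^k|\to\infty,\qquad \Pi_{i-1}y^k/|\Pi_{i-1}y^k|\to\eta_i .$$
*The finite parts of $(y^k)$ are the points of $u+\operatorname{span}(\eta_1,\dots,\eta_m)$.*

*(ii) Let $Y^k\in L^0(\mathbb R^l,\mathcal F_{\rho_k})$ and $Y\in L^0(\mathbb R^l,\mathcal F_\sigma)$ satisfy $Y^k\rightsquigarrow Y$ a.s. After an extraction, $(Y^k,y^k)\rightsquigarrow(Y,y)$ a.s. for some $y\in L^0(\mathbb R^m,\mathcal F_\sigma)$.*

*Proof.* Consider a bounded real sequence $x^k\in L^0(\mathbb R,\mathcal F_{\rho_k})$ and its lower limit $x$. On $\{\sigma<t\}$ we have $x=\liminf_kx^k1_{\{\rho_k<t\}}$. As the filtration is right-continuous, $x$ is $\mathcal F_\sigma$-measurable, and Lemma 3.2 applies to $|x^k-x|$. Repeating this for each coordinate, any bounded vector sequence converges after an extraction to an $\mathcal F_\sigma$-measurable limit.

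(i) For $i=1,\dots,m$ in turn, we extract so that $\Pi_{i-1}y^k/(1+|\Pi_{i-1}y^k|)\to\zeta_i$, and we put $\eta_i=\zeta_i1_{\{|\zeta_i|=1\}}$. If $\eta_i=0$, then $\Pi_{i-1}y^k$ converges and all later $\eta_j$ vanish. If no $\eta_i$ vanishes, they form an orthonormal basis and $\Pi_m=0$. In both cases $\Pi_my^k$ has an $\mathcal F_\sigma$-measurable limit $u$.

If $a$ is orthogonal to all the $\eta_i$, then $a\cdot y^k=a\cdot\Pi_my^k\to a\cdot u$. Otherwise, let $i$ be the first index with $a\cdot\eta_i\ne0$. Then $|a\cdot y^k|=|a\cdot\Pi_{i-1}y^k|\to\infty$. This identifies the finite parts.

(ii) By (i), after an extraction the finite parts of $(Y^k,y^k)$ form an $\mathcal F_\sigma$-measurable affine space $u+W$. Let $u'+W'$ be its projection on $\mathbb R^l$. If $a\perp W'$, then $a\cdot Y^k\to a\cdot u'$, hence $a\cdot Y=a\cdot u'$. So $Y\in u'+W'$. We take for $y$ the vector of least norm such that $(Y,y)\in u+W$. $\square$

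With a constant filtration, both lemmas give subsequences measurable with respect to a prescribed $\sigma$-algebra. On a trivial probability space, they apply to deterministic sequences.

## 4. MAIN RESULTS

In this section, we show that (NA1) is exactly the condition under which a limit strategy can be selected without taking convex combinations.

**Theorem 4.1.** *Condition (NA1) is equivalent to the following property. For every $w\ge0$ and every sequence $(H^n)$ in $\mathcal A(w)$, there exists $H\in\mathcal A(w)$ such that, for almost every $\omega$, some sequence $n_k=n_k(\omega)\to\infty$ satisfies*
$$(H^{n_k}_{t_1},\dots,H^{n_k}_{t_p})\rightsquigarrow(H_{t_1},\dots,H_{t_p})\quad\text{for all } p \text{ and } t_1,\dots,t_p\in[0,T], \tag{4.1}$$
$$\limsup_kI_t(H^{n_k})\le I_t(H)\quad\text{for all } t\in[0,T]. \tag{4.2}$$

*Proof.* Inequality (4.2) at $t=T$ gives (NA1). Conversely, suppose that (NA1) holds. We construct $H$ in stages $r=0,1,\dots$. Stage $r$ consists of:

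- a stopping time $\sigma=\sigma_r\le T$ and a strategy $H$ which vanishes after $\sigma$;
- stopping times $\rho_k\in[\sigma,T]$ converging a.s. to $\sigma$, and $\mathcal F_{\rho_k}$-measurable integers $n_k\ge k$;
- lists $Y^k$ and $Y$ of $2r+1$ vectors of $\mathbb R^d$, respectively $\mathcal F_{\rho_k}$- and $\mathcal F_\sigma$-measurable.

We write $h^k=H^{n_k}$, $I^k=I(h^k)$, $N^k=N(h^k)$ and $I=I(H)$. The process $h^k$ need not be adapted. However, its paths satisfy (2.1), $h^k1_{]\rho_k,T]}$ is a strategy, and $h^k_{\rho_k}$, $I^k_{\rho_k}$ are $\mathcal F_{\rho_k}$-measurable. We require that, a.s.:

(a) $Y^k\rightsquigarrow Y$, and for each $t\le\sigma$ there is an index $i$ such that $H_t=Y_i$ and $h^k_t=Y^k_i$ for all large $k$;

(b) $\limsup_kI^k_t\le I_t$ for all $t\le\sigma$, and $\limsup_kI^k_{\rho_k}\le I_\sigma$;

(c) on $\{\sigma<T\}$, $N^k_{\rho_k}\ge r$ for all large $k$.

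These three properties survive the replacement of $k$ by any random $k_j\to\infty$.

For $r=0$, take $\sigma=\rho_k=0$, $n_k=k$ and $Y^k=H^k_0$. After an extraction, Lemma 3.3 gives a finite part $Y$, and we set $H_0=Y$. We now pass from stage $r$ to stage $r+1$.

*Step 1: the next position.* Let $y^k=h^k_{\rho_k}$. We apply Lemma 3.3(i) to $(y^k)$ and then Lemma 3.3(ii). After the extractions, we have $\mathcal F_\sigma$-measurable directions $\eta_1,\dots,\eta_d$ of $(y^k)$, with their projections $\Pi_i$, and $y\in L^0(\mathbb R^d,\mathcal F_\sigma)$ such that $(Y^k,y^k)\rightsquigarrow(Y,y)$. In particular $\Pi_dy^k\to\Pi_dy$.

*Step 2: the holding period.* Define
$$\tau_k=\inf\{t>\rho_k:h^k_t\ne y^k\}\wedge T,\qquad A^k=\,]\rho_k,\tau_k]\cap\{h^k=y^k\}.$$
The predictable set $A^k$ consists of the $t>\rho_k$ such that $h^k=y^k$ on $]\rho_k,t]$. Let $A=\limsup_kA^k$ and $\tau=\limsup_k\tau_k$. Then $A$ is predictable, $\tau$ is a stopping time and, since $\rho_k\to\sigma$,
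$$]\sigma,\tau[\ \subset A\subset\ ]\sigma,\tau].$$
We set $H=y$ on $A$ and $\sigma_{r+1}=\tau$.

We claim that, a.s.,
$$\eta_i\cdot(S_t-S_\sigma)=0,\qquad t\in A,\quad i\le d. \tag{4.3}$$
Suppose this holds for the indices smaller than $i$, and let $t\in A$. For the infinitely many $k$ with $t\in A^k$, we have $\rho_k\in A\cup\{\sigma\}$. Therefore
$$\Pi_{i-1}y^k\cdot(S_t-S_{\rho_k})=y^k\cdot(S_t-S_{\rho_k})=I^k_t-I^k_{\rho_k}\ge-w-I^k_{\rho_k}.$$
The right-hand side is bounded below by (b). On $\{\eta_i\ne0\}$, we divide by $|\Pi_{i-1}y^k|$ and obtain $\eta_i\cdot(S_t-S_\sigma)\ge0$. Lemma 2.3, applied to $\eta_i1_A$, proves the claim.

For $t\in A\cap A^k$, (4.3) gives
$$I^k_t-I_t=I^k_{\rho_k}-I_\sigma+\Pi_dy^k\cdot(S_t-S_{\rho_k})-\Pi_dy\cdot(S_t-S_\sigma).$$
The paths of $S$ are bounded and right-continuous. With $\sup\emptyset=0$, we deduce from (b) that
$$\sup_{t\in A\cap A^k}(I^k_t-I_t)^+\to0\quad\text{a.s.} \tag{4.4}$$

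*Step 3: the date $\tau$.* The events
$$\Omega_0=\{\tau=\sigma\},\qquad\Omega_1=\{\tau\in A\},\qquad\Omega_2=\{\tau>\sigma,\ \tau\notin A\}$$
form an $\mathcal F_\tau$-measurable partition. Let $\rho'_j=\rho_j$ on $\Omega_0$ and $\rho'_j=\tau$ elsewhere.

We shall construct $\mathcal F_{\rho'_j}$-measurable integers $k_j\ge j$ with $\rho_{k_j}\le\rho'_j$, such that each $t\in A$ belongs to $A^{k_j}$ for all large $j$. We shall also define $H_\tau$ on $\Omega_2$, and vectors $z^j\in L^0(\mathbb R^d,\mathcal F_{\rho'_j})$ and $z\in L^0(\mathbb R^d,\mathcal F_\tau)$, such that
$$(Y^{k_j},y^{k_j},z^j)\rightsquigarrow(Y,y,z),\qquad\limsup_jI^{k_j}_{\rho'_j}\le I_\tau . \tag{4.5}$$

On $\Omega_0$, take $k_j=j$ and $z^j=z=0$, and use (b). On $\Omega_1$, take $k_j=\min\{k\ge j:\tau\in A^k\}$ and $z^j=z=0$, and use (4.4).

It remains to treat $\Omega_2$. Let $\theta=\tau$ on $\Omega_2$ and $\theta=\infty$ elsewhere. The graph of this stopping time is the predictable set $]\sigma,\tau]\setminus A$. So $\theta$ is predictable, and has an announcing sequence $(\theta_j)$. On $\{\theta_j\in A\}$, put
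$$k_j=\min\{k\ge j:\theta_j\in A^k\}.$$
On this event $\rho_{k_j}<\theta_j$, so $k_j$, $n_{k_j}$, $Y^{k_j}$ and $y^{k_j}$ are $\mathcal F_{\theta_j}$-measurable. On $\Omega_2$, we have $\theta_j\in A$ for all large $j$, and each $t\in A$ belongs to $A^{k_j}$ for all large $j$.

For $C\in\mathbb N$, Remark 2.1 shows that the strategies
$$1_{\{\theta_j\in A,\ I^{k_j}_{\theta_j}\le C\}}\,h^{k_j}1_{]\theta_j,\theta[}$$
belong to $\mathcal A(w+C+2)$, so Lemma 2.4 applies to them. By (4.4), $\limsup_jI^{k_j}_{\theta_j}\le I_{\theta-}$ on $\Omega_2$. Since $C$ is arbitrary,
$$\liminf_jI^{k_j}_{\theta-}\le I_{\theta-}\quad\text{a.s. on }\Omega_2 .$$

On $\Omega_2$, discard the finitely many $j$ with $\theta_j\notin A$, and let $z^j=h^{k_j}_\theta$. As the $H^n$ are predictable, $z^j$ is $\mathcal F_{\theta-}$-measurable. So are $k_j$, $Y^{k_j}$, $y^{k_j}$, $I^{k_j}_{\theta-}$, $I_{\theta-}$, $Y$ and $y$. We apply Lemmas 3.2 and 3.3(ii) on $\Omega_2$, with the constant filtration $\mathcal F_{\theta-}$. After relabelling, $\limsup_jI^{k_j}_{\theta-}\le I_{\theta-}$, and the first part of (4.5) holds for an $\mathcal F_{\theta-}$-measurable $z$. We set $H_\theta=z$, which keeps $H$ predictable.

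The strategies $1_{\{I^{k_j}_{\theta-}\le C\}}z^j1_{\{t=\theta\}}$ also belong to $\mathcal A(w+C+2)$. Hence, a.s. on $\Omega_2$, the sequence $z^j\cdot\Delta S_\theta$ is bounded below and, by (NA1), does not tend to $+\infty$. Since $z^j\rightsquigarrow z$, it converges to $z\cdot\Delta S_\theta$. This gives the second part of (4.5).

*Step 4: passing the next order.* Let $\rho''_j=(\tau_{k_j}+1/j)\wedge T$ on $\Omega_0\cup\Omega_1$, and $\rho''_j=\tau$ on $\Omega_2$. On $\Omega_0\cup\Omega_1$ we have $\tau\le\rho'_j\le\tau_{k_j}$, while $\limsup_k\tau_k=\tau$. Thus the $\rho''_j$ are stopping times, and $\tau\le\rho'_j\le\rho''_j\to\tau$.

On $\{\tau<T\}$ and for large $j$, we have $\rho''_j>\rho_{k_j}$ and $\rho''_j\notin A^{k_j}$. So $h^{k_j}$ has placed a further order, and
$$N^{k_j}_{\rho''_j}\ge N^{k_j}_{\rho_{k_j}}+1\ge r+1 . \tag{4.6}$$

For each $C\in\mathbb N$, Lemma 2.4 applies to the strategies $1_{\{I^{k_j}_{\rho'_j}\le C\}}h^{k_j}1_{]\rho'_j,\rho''_j]}$. Together with (4.5), it yields
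$$\liminf_j\,(I^{k_j}_{\rho''_j}-I_\tau)^+=0\quad\text{a.s.}$$
By Lemma 3.2, this lower limit becomes a limit after an extraction relative to $(\rho''_j)$.

Stage $r+1$ is now given by $\tau$, the extended strategy $H$, the times $\rho''_j$, the integers $n_{k_j}$ and the lists in (4.5). For the new dates, Property (a) holds with the entry $y$ when $t\in A$, and with the entry $z$ when $t=\theta$. Property (b) follows from (4.4), (4.5) and the last extraction. Property (c) is (4.6).

*Step 5: termination.* At stage $r$, Properties (a) and (b) give (4.1) and (4.2) for all dates up to $\sigma_r$. If $H_s\ne H_t$ for two such dates, then $h^k_s\ne h^k_t$ for all large $k$. It follows that
$$N_t(H)\le\liminf_kN^k_t\le w+I_t,\qquad t\le\sigma_r .$$
So the strategy of stage $r$ belongs to $\mathcal A(w+1)$. By (b), (c) and (2.1), its terminal gain is at least $r-w$ on $\{\sigma_r<T\}$. Condition (NA1) then implies that, a.s., $\sigma_r=T$ for some $r$.

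Each stage extends the previous strategy, so these strategies converge pointwise to some $H\in\mathcal A(w)$. For a given $\omega$, we take the integers $n_k(\omega)$ of any stage with $\sigma_r(\omega)=T$. $\square$

## 5. APPLICATION IN FINANCE

We consider a cash account and $d$ risky assets with price $S$. An order $x\in\mathbb R^d$ placed at time $t$ costs $S_t\cdot x+f(Q_t,x)$. Here $Q$ is an adapted càdlàg process in a separable metric space $E$. From now on, the fee $f:E\times\mathbb R^d\to\mathbb R_+$ satisfies:

**(F1)** $f(q,\cdot)$ is subadditive, $f(q,0)=0$, and $f(q,x)\ge c$ for all $x\ne0$, where $c>0$ is a constant.

**(F2)** $f(q,x)\le\liminf_kf(q^k,x^k)$ whenever $q^k\to q$ and $x^k\rightsquigarrow x$.

**Example 5.1.** Condition (F2) holds if $f(q,x)=g(q,|x_1|,\dots,|x_d|)$, where $g$ is lower semicontinuous and non-decreasing in its last $d$ variables. Indeed, $x^k\rightsquigarrow x$ implies $|x_i^k|\wedge|x_i|\to|x_i|$. This covers the flat fee $c1_{x\ne0}$, the fee per asset $\sum_ic_i1_{x_i\ne0}$ and, with $Q=S$, commissions on the traded value with a floor and a cap.

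Next, let $S^b\le S\le S^a$ be bid and ask prices, and let $Q=(S^a-S,S-S^b)$. Put
$$f((a,b),x)=c1_{x\ne0}+\sum_i(a_ix_i^++b_ix_i^-).$$
Suppose that $Q$ and its left limits stay in the set $E$ of all $(a,b)\in\mathbb R_+^{2d}$ such that $a_i=0$ if and only if $b_i=0$. Then (F2) holds. Indeed, when $|x_i^k|\to\infty$, the $i$-th term either vanishes at the limit or tends to infinity. In this model, (NA1) is only required of $S$, which may be any such process in the spread.

A position $v=(\beta,h)\in\mathbb R\times\mathbb R^d$ has the book value and the liquidation value
$$B_t(v)=\beta+S_t\cdot h,\qquad L_t(v)=B_t(v)-f(Q_t,-h).$$
The solvency set $G_t=\{L_t\ge0\}$ is closed, stable under addition, and satisfies $G_t\cap(-G_t)=\{0\}$. So $\gg_t$ is a random order. We write $e_0=(1,0)$. The fees paid by a step function $h$ are
$$\Phi_t(h)=\sum_{0<s\le t}f(Q_{s-},h_s-h_{s-})+\sum_{0\le s<t}f(Q_s,h_{s+}-h_s).$$

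**Definition 5.2.** A *portfolio* is a process $V=(\beta,H)$ such that $H$ is a strategy, $V_0$ is $\mathcal F_0$-measurable and
$$B_t(V_t)=B_0(V_0)+I_t(H)-\Phi_t(H),\qquad t\le T .$$
It is *admissible* if, a.s., $V_t\in G_t$ for all $t$. We say that $v$ *super-hedges* $\xi\in L^0(\mathbb R^{1+d},\mathcal F_T)$ if some admissible portfolio satisfies $V_0=v$ and $V_T\gg_T\xi$.

**Lemma 5.3.** *Fix $\omega$. Let $h^k$ and $h$ be step functions related as in (4.1), with $\sup_kN_T(h^k)<\infty$. Then $\Phi_t(h)\le\liminf_k\Phi_t(h^k)$ for every $t$.*

*Proof.* Passing to a subsequence, we may suppose that the lower limit is a limit, that $N_T(h^k)$ is constant, and that the dates of the orders of $h^k$ converge. Consider the finite set formed by these limits, the dates of the orders of $h$, and $0,t$. Choose $\varepsilon>0$ such that its distinct points are more than $2\varepsilon$ apart.

Let $x=h_{s+}-h_s=h_{s+\varepsilon}-h_s$ be an order of $h$ with $s<t$. The vector $x^k=h^k_{s+\varepsilon}-h^k_s$ is the sum of the orders $x^{k,1},\dots,x^{k,l}$ charged in $\Phi_{s+\varepsilon}(h^k)-\Phi_s(h^k)$. We may suppose $l$ constant. The dates of these orders tend to $s$ from the right, so the values of $Q$ at which they are charged tend to $Q_s$.

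We have $x^k\rightsquigarrow x$. By Lemma 3.3(ii), along a subsequence,
$$(x^k,x^{k,1},\dots,x^{k,l})\rightsquigarrow(x,\bar x^1,\dots,\bar x^l).$$
As $x^k-\sum_ix^{k,i}=0$, we get $x=\sum_i\bar x^i$. By (F1) and (F2),
$$f(Q_s,x)\le\sum_if(Q_s,\bar x^i)\le\liminf_k\big(\Phi_{s+\varepsilon}(h^k)-\Phi_s(h^k)\big).$$

A left jump of $h$ at $s\le t$ is treated in the same way, with $\Phi_s-\Phi_{s-\varepsilon}$ and $Q_{s-}$. The intervals used lie in $[0,t]$ and do not overlap, so it remains to add the inequalities. $\square$

**Theorem 5.4.** *Suppose that (NA1), (F1) and (F2) hold. Let $V^n$ be admissible portfolios with $V^n_0\to v$ a.s. There is an admissible portfolio $V$ with $V_0=v$ such that, a.s., for all $t\le T$ and all sequences $x^n\to x$ in $\mathbb R^{1+d}$,*
$$L_t(V_t-x)\ge\liminf_nL_t(V^n_t-x^n). \tag{5.1}$$
*In particular, the set of all pairs $(v,\xi)$ such that $v$ super-hedges $\xi$ is closed in probability.*

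*Proof.* Working separately on the elements of a countable $\mathcal F_0$-measurable partition, we may suppose that $B_0(V_0^n)\le cw$ for a constant $w$. Let $H^n$ be the strategy of $V^n$. Admissibility gives
$$cN_t(H^n)\le\Phi_t(H^n)\le cw+I_t(H^n),$$
so $H^n/c\in\mathcal A(w)$. Theorem 4.1 provides, after multiplication by $c$, a strategy $H$ satisfying (4.1) and (4.2). By (4.1), $H_0$ is the risky part of $v$. Let $V$ be the portfolio with initial value $v$ and strategy $H$.

By (4.2), $N_T(H^{n_k})$ is bounded, so Lemma 5.3 applies. For $x=(\beta,h)$, we have
$$L_t(V_t-x)=B_0(v)+I_t(H)-\Phi_t(H)-B_t(x)-f(Q_t,h-H_t).$$
We apply (4.2) to the gain, Lemma 5.3 to the fees, and (F2) to the last term. We obtain
$$L_t(V_t-x)\ge\limsup_kL_t(V_t^{n_k}-x^{n_k}),$$
hence (5.1). Taking $x^n=x=0$ shows that $V$ is admissible.

For the last assertion, pass to an a.s. convergent subsequence of $(v^n,\xi^n)$ and take $x^n=\xi^n(\omega)$. $\square$

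Since (5.1) holds at all dates simultaneously, it also applies to American claims whose payoffs converge, a.s., at every date.

For $z\ge0$, let $\mathcal C(z)$ be the set of all $\zeta\in L^0(\mathbb R_+,\mathcal F_T)$ such that $ze_0$ super-hedges $\zeta e_0$. The super-hedging price is $\pi(\zeta)=\inf\{z:\zeta\in\mathcal C(z)\}$. Under (NA1), Theorem 5.4 shows that this infimum is attained when it is finite, and that $\pi$ is lower semicontinuous for convergence in probability. For bounded fees there is a converse.

**Theorem 5.5.** *Suppose that $f$ is bounded and satisfies (F1) and (F2). The following are equivalent.*

*(i) Condition (NA1) holds.*

*(ii) For every $z\ge0$ and every sequence $(\zeta^n)$ in $\mathcal C(z)$, the variable $\liminf_n\zeta^n$ is a.s. finite and belongs to $\mathcal C(z)$.*

*(iii) $\pi(n\zeta)\to\infty$ for every non-zero $\zeta\in L^0(\mathbb R_+,\mathcal F_T)$.*

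*Proof.* Inequality (5.1) shows that (i) implies (ii). If (iii) fails, the non-decreasing sequence $\pi(n\zeta)$ is bounded. All the $n\zeta$ then belong to the same $\mathcal C(z)$, so (ii) fails.

Suppose that (i) fails, and let $f\le C$. By Egorov's theorem, there are $H^n\in\mathcal A(w)$ such that $I_T(H^n)\to\infty$ uniformly on a non-null event $D\in\mathcal F_T$. Let $V^n$ start from $ze_0$, where $z=C(2w+2)$, and follow the strategy $2CH^n1_{]0,T]}$. Then
$$L_t(V^n_t)\ge z+2CI_t(H^n)-C\big(N_t(H^n)+2\big)\ge C\big(w+I_t(H^n)\big)\ge0 .$$
So $V^n$ is admissible and $\pi(m1_D)\le z$ for all $m$. Thus (iii) fails. $\square$

We finally allow borrowing, as in [1, 5]. A portfolio $V$ *has a credit line* if $V+ae_0$ is admissible for some constant $a\ge0$. Condition (NA) means that $L_T(V_T)=0$ for every such portfolio with $V_0=0$ and $L_T(V_T)\ge0$.

**Corollary 5.6.** *Suppose that $f$ is bounded, does not depend on $q$, and satisfies (F1) and (F2). Suppose that (NA) and (NA1) hold. Consider the real claims $\zeta$ such that $\zeta\le L_T(V_T)$ for some portfolio $V$ with a credit line and $V_0=0$. This set contains the a.s. finite limits of its sequences which are uniformly bounded below.*

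*Proof.* By Theorem 5.4 and a translation, it suffices to show that a portfolio $V=(\beta,H)$ with credit line $a$ and $L_T(V_T)\ge0$ is admissible. Suppose it is not. The optional section theorem gives $\delta>0$ and a stopping time $\sigma$ such that $L_\sigma(V_\sigma)\le-\delta$ on the non-null event $D=\{\sigma<\infty\}$.

Let $f\le C$ and $K=H1_{]\sigma,T]}$. For $t>\sigma$,
$$I_t(K)=B_t(V_t)-B_\sigma(V_\sigma)+\Phi_t(H)-\Phi_\sigma(H).$$
We have $B_t(V_t)\ge-a$ and $B_\sigma(V_\sigma)\le f(-H_\sigma)-\delta\le C$. Hence $cN_t(K)\le I_t(K)+a+C+c$. Moreover, subadditivity gives, on $D$,
$$I_T(K)\ge f(-H_T)+f(H_T-H_\sigma)-f(-H_\sigma)+\delta\ge\delta .$$

The portfolio which starts from $0$ and follows $MK$ vanishes outside $D$. On $D$, its liquidation value is at least $(M-C/c)I_t(K)-C'$, where the constant $C'$ does not depend on $M$. For large $M$, it has a credit line and contradicts (NA). $\square$

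**Remark 5.7.** Condition (NA) alone does not give closedness. Let $f(x)=1_{x\ne0}$. Let $S$ be constant before $T$, with $\Delta S_T$ uniform on $]0,1[$, in its own filtration. A non-zero strategy loses money when $\Delta S_T$ is small, so (NA) holds and $\pi(3)=3$. Yet the claims $3\wedge n\Delta S_T$ belong to $\mathcal C(2)$ and converge to $3$.

**Remark 5.8.** Theorem 5.4 does not come from compactness in law. Let $S$ be a Brownian motion, $f(x)=1_{x\neq0}$ and $V_0=3e_0$. On the event $D$ where an admissible portfolio trades, it pays at least two fees, liquidation included. Its gain is a supermartingale, so $\mathbb E[L_T(V_T)1_D]\le\mathbb P(D)$ and $\mathbb P(L_T(V_T)\ge4)\le1/4$.

This bound is approached by holding $n$ shares until the gain reaches $-1$ or $3$. Equality would require a single round trip whose gain is a.s. $-1$ or $3$. This is impossible, because the price may stay close to its value at the first order until $T$. So the maximal probability of success is not attained.

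## 6. ESSENTIAL MINIMUM OF THE HEDGING POSITIONS

In this section, we return to the minimal elements studied in [13].

**Definition 6.1** (see [13, Lemma 3.6]). Let $X\subset L^0(\mathbb R^{1+d},\mathcal F_t)$. A subset $\hat X$ of $X$ is its *essential minimum* for $\gg_t$ if every element of $X$ dominates an element of $\hat X$, and no two distinct elements of $\hat X$ are comparable. We then write $\hat X=\operatorname{Essmin}^{\gg_t}X$.

The definitions of Section 5 apply on any interval $[s,t]$, which inherits (NA1). Let $\mathcal H^\xi(t)$ be the set of all $v\in L^0(\mathbb R^{1+d},\mathcal F_t)$ which super-hedge $\xi$ on $[t,T]$.

**Theorem 6.2.** *Suppose that (NA1), (F1) and (F2) hold. Let $\xi\in L^0(G_T,\mathcal F_T)$ be such that $\mathcal H^\xi(0)\ne\emptyset$. For every $t$, $\mathcal H^\xi(t)$ is the set of all $\mathcal F_t$-measurable selections of a random closed set. It has a non-empty essential minimum $\mathcal H^\xi_{\min}(t)$, and*
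$$\mathcal H^\xi(t)=\mathcal H^\xi_{\min}(t)+L^0(G_t,\mathcal F_t). \tag{6.1}$$
*Moreover, $\mathcal H^\xi_{\min}(T)=\{\xi\}$ and, for $s<t$,*
$$\mathcal H^\xi_{\min}(s)=\operatorname{Essmin}^{\gg_s}\big\{v:\ v\text{ super-hedges on }[s,t]\text{ some element of }\mathcal H^\xi_{\min}(t)\big\}.$$

*Proof.* Restricting a hedge to $[t,T]$ shows that $\mathcal H^\xi(t)$ is not empty. This set is stable under pasting along countable $\mathcal F_t$-measurable partitions, and it is closed by Theorem 5.4. A non-empty subset of $L^0$ with these properties is the set of selections of a random closed set, see [13, Theorem 2.3].

For $v=(\beta,h)$ and $v'=(\beta',h')$, the relation $v\gg_tv'$ means that
$$B_t(v)-B_t(v')\ge f(Q_t,h'-h). \tag{6.2}$$
Suppose this holds and $v'\in\mathcal H^\xi(t)$. Starting from $v$, we may hold after $t$ the same risky positions as a hedge starting from $v'$. By subadditivity, our book value is never lower. Hence $\mathcal H^\xi(t)+L^0(G_t,\mathcal F_t)\subset\mathcal H^\xi(t)$.

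Now fix $\gamma\in\mathcal H^\xi(t)$, and let $X=\{v\in\mathcal H^\xi(t):\gamma\gg_tv\}$. The essential infimum $b\ge0$ of $\{B_t(v):v\in X\}$ is the infimum of a countable subfamily. By pasting, there is $v\in X$ with $B_t(v)<b+c$.

Any $v'\in\mathcal H^\xi(t)$ with $v\gg_tv'$ belongs to $X$. By (6.2) and (F1), it has the same risky part as $v$. The cash parts of these $v'$ are directed downwards and bounded below, so their essential infimum is the a.s. limit of a sequence of them. By closedness, it defines an element $\hat v\in\mathcal H^\xi(t)$. This element is minimal and $\gamma\gg_t\hat v$.

Thus the minimal elements of $\mathcal H^\xi(t)$ form its essential minimum, and (6.1) holds. At the horizon, $\mathcal H^\xi(T)=\xi+L^0(G_T,\mathcal F_T)$, whose only minimal element is $\xi$.

At last, by restriction and concatenation, $v\in\mathcal H^\xi(s)$ if and only if some admissible portfolio on $[s,t]$ starts from $v$ and ends in $\mathcal H^\xi(t)$. By (6.1), this means that $v$ super-hedges on $[s,t]$ an element of $\mathcal H^\xi_{\min}(t)$. The recursion follows. $\square$
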